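# Estimating a cost distribution from the unknown support of bids: minimax rates and a Bernstein–von Mises theorem under varying reserve prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-price procurement auctions in which the lowest cost $\theta$ and the cost density $g$ are both unknown. The data are the equilibrium winning bids of $n$ auctions, each with a known number of risk-neutral firms holding independent private costs. The reserve price is independent of the costs, and its density is bounded away from zero and infinity on an interval containing $\theta$. On that interval, to the right of $\theta$, the density $g$ is $\beta$-Hölder and bounded away from zero.

We show that the minimax $L^1$ rate for $g$ on this interval is $n^{-\beta/\min(2\beta+2,\,\beta+3)}$. For every $\beta$ this beats the Guerre–Perrigne–Vuong rate $n^{-\beta/(2\beta+3)}$, which cannot be improved when the reserve price is fixed. For $\beta>2$ it beats the rate available from observing the costs themselves, and for $\beta>3$ it is faster than $n^{-1/2}$. The minimax rate for $\theta$ is $n^{-(\beta+1)/(\beta+2)}$. A spline prior attains the rate for $g$ within a logarithmic factor, adaptively in $\beta$ up to the order of the splines.

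For $\beta>5$ and a suitable deterministic number of splines, we prove a Bernstein–von Mises theorem in total variation for the whole posterior. The approximating law is exponential on a random polyhedron of growing dimension. Equal-tailed credible intervals for $\theta$, and for interior values of the cost distribution function and density, have asymptotically exact coverage and length $o_P(n^{-1/2})$.

## Lay Summary

A firm bidding for a contract takes into account both its own cost and what it knows about its rivals' costs. The lowest bid that can occur therefore depends on the whole distribution of costs. If the buyer's maximum price changes between auctions, these lowest bids trace out a curve from which the distribution can be read. We find how accurately this can be done and show that, for smooth enough distributions, Bayesian intervals report the uncertainty correctly.

# Chapter 1. Introduction

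## 1.1 Overview

A buyer who collects bids for a project would like to know what the project really costs. This question motivated Van Der Molen Moris [20] to prove Bernstein–von Mises (BvM) theorems, with exponential limit, for the endpoint of an unknown density. Sections 3.4.4–3.4.8 of [20] pose the problem of inferring the lowest cost when the cost distribution $G$ is unknown. In that theory the endpoint is one nonregular number, and the density is a nuisance parameter estimated at the usual nonparametric rate.

In an auction the two cannot be separated, because the endpoint of the bids is a functional of $G$. With $m$ firms and reserve price $r>\theta$, the smallest possible equilibrium bid is

$$\underline b(r)=\theta+\int_\theta^r(1-G(u))^{m-1}\,du. \tag{1.1}$$

When $r$ varies between auctions, this curve determines $G$ by differentiation. The whole cost distribution then becomes a nonregular parameter. We develop the estimation theory for it. Unlike [20], where the bid is treated as a shifted cost and the number of bidders grows, we use the exact equilibrium, fix $m$, and let the number of auctions grow.

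| Data from $n$ auctions | Rate for $g$ | Rate for $\theta$ |
|---|---|---|
| Bids, fixed reserve (Remark 1) | at best $n^{-\beta/(2\beta+3)}$ | at best $n^{-(\beta+1)/(2\beta+3)}$ |
| The costs themselves (classical) | $n^{-\beta/(2\beta+1)}$ | $n^{-1}$ |
| Winning bids, varying reserve (Theorems 1, 2) | $n^{-\beta/\min(2\beta+2,\beta+3)}$ | $n^{-(\beta+1)/(\beta+2)}$ |

Bids can be more informative about $g$ than costs because the map from costs to bids itself depends on $g$.

Chapter 2 proves the minimax rates and adaptive posterior contraction (Theorem 3). Chapter 3 proves, for $\beta>5$, the BvM theorem (Theorem 4) and the coverage of credible intervals (Theorem 5). Chapter 4 discusses limitations.

## 1.2 Literature Review

In parametric auction models, extreme bids give estimators of rate $n^{-1}$, as shown by Donald and Paarsch [5]. Hirano and Porter [10] and Chernozhukov and Hong [4] developed the likelihood and Bayesian theory. In fixed dimension, the posterior limit of [4] has the same form as ours. Kleijn and Knapik [12] and Van Der Molen Moris [20] treat a scalar endpoint with an infinite-dimensional nuisance parameter.

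The nonparametric benchmark is due to Guerre, Perrigne and Vuong [8]. Without covariates or a binding reserve price, their optimal uniform rate is $(n/\log n)^{-\beta/(2\beta+3)}$. We borrow the square-root transformation that they use for a binding reserve price. Campo et al. [3] use the boundary of the bids to estimate risk aversion, at a rate slower than $n^{-1/2}$. We know of no earlier nonparametric rates that exploit the dependence of (1.1) on $r$.

A support boundary of smoothness $s$ can be estimated at rate $n^{-s/(s+1)}$ [13], for instance by the local polynomial envelopes of [9, 11], which we also use. Taking $s=\beta+2$ and differentiating twice suggests the exponent $\beta/(\beta+3)$. In an auction, however, the density inside the support is also determined by the boundary. Theorem 1 shows that this changes the rate exactly when $\beta<1$.

For Poisson boundary models, Reiß and Schmidt-Hieber [15] obtain posterior contraction from one-sided prior mass, an idea we follow. In [16] they find the limiting shape of the posterior for piecewise constant boundaries, and show that histogram priors can have vanishing coverage at a linear boundary. Our coverage result concerns smooth boundaries and rests on Pitman's invariance argument [14].

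## 1.3 Model of interest

### 1.3.1 Likelihood

There are $n$ independent auctions, each with $m\ge2$ risk-neutral firms, where $m$ is known. Costs are i.i.d. with distribution function $G$, density $g$ and lower endpoint $\theta$. The public reserve price $R_i$ is independent of the costs. It has a fixed density $w$ on $[0,1]$, bounded away from zero and infinity.

Let $A=1-(1-G)^{m-1}$ be the distribution function of the lowest rival cost, and put

$$a=A',\qquad \Phi(r)=\int_0^rA(u)\,du,\qquad \rho=\sqrt\Phi .$$

In the symmetric equilibrium [17], a firm with cost $c\ge r$ does not bid, and a firm with cost $c<r$ bids

$$b(c,r)=c+\frac{\int_c^r(1-A(u))\,du}{1-A(c)}. \tag{1.2}$$

Its discount $y=r-b$ is

$$y(c,r)=\frac{\int_c^r(r-u)a(u)\,du}{1-A(c)}=\frac{\Phi(r)-\Phi(c)-(r-c)A(c)}{1-A(c)}, \tag{1.3}$$

and $-\partial_cy=a(c)(r-c-y)/(1-A(c))$.

We observe $X^{(n)}=(R_i,Z_i)_{i\le n}$, where $Z_i$ is the square root of the winner's discount, and $Z_i=0$ if nobody bids. The smallest of the $m$ costs has distribution function $T\circ A$, with $T(v)=1-(1-v)^{m/(m-1)}$. Hence, with respect to a unit mass at zero plus Lebesgue measure, the conditional density of $Z$ given $R=r$ is

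$$p(r,0)=1-T(A(r)),\qquad p(r,z)=\frac{2z\,(1-A(c))\,T'(A(c))}{r-c-z^2}\quad\text{for }0<z\le\rho(r), \tag{1.4}$$

and zero for $z>\rho(r)$. Here $c=c(r,z)\in[\theta,r)$ solves $y(c,r)=z^2$. We write $P$ for the law of $(R,Z)$.

### 1.3.2 Functional class

Only costs in $[0,1]$ affect the data. Fix $M\ge4$ and $L\ge2$. Let $\mathcal F_M$ consist of the functions $a$ that vanish on $[0,\theta)$, are continuous on $[\theta,1]$, and satisfy

$$M^{-1}\le\theta\le1-M^{-1},\qquad M^{-1}\le a\le M\ \text{ on }[\theta,1],\qquad A(1)\le1-M^{-1}.$$

Let $\mathcal F(\beta,L)$ contain those $a\in\mathcal F_M$ that agree on $[\theta,1]$ with some $\bar a:[0,1]\to[M^{-1},M]$ of Hölder norm $\|\bar a\|_{C^\beta}\le L$. For these we put $\bar\Phi(r)=\int_\theta^r(r-u)\bar a(u)\,du$ on $[0,1]$. The subscript $0$ marks the truth, and we write $\mathcal F=\mathcal F_{2M}$.

With $T_1(v)=1-(1-v)^{1/(m-1)}$ we have $G=T_1(A)$ and $g=T_1'(A)a$. The conditions on $a$ are therefore equivalent, up to constants, to the same conditions on $g$. Since $T_1$ and its inverse are smooth on the relevant ranges,

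$$\|g-\tilde g\|_1\asymp\|a-\tilde a\|_1\qquad\text{on }\mathcal F. \tag{1.5}$$

Norms are taken on $[0,1]$, and $d_H$ is the Hellinger distance. Implied constants depend only on fixed quantities such as $m,M,L,\beta,w$ and the ingredients of the prior.

### 1.3.3 Prior

As in Chapter 2 of [20], we use a spline sieve anchored at $\theta$. Let $B_1,\dots,B_J$ be the B-splines of a fixed order $q\ge2$ on $[0,1]$ with $J-q+1$ equal knot intervals. For $t=(\theta,\eta)\in\mathbb R^{J+1}$ set

$$s_\eta=\sum_j\eta_jB_j,\qquad x_\theta(r)=\frac{r-\theta}{1-\theta},\qquad a_t(r)=s_\eta(x_\theta(r))\,\mathbb 1(r\ge\theta).$$

With $\Sigma_\eta(x)=\int_0^x(x-u)s_\eta(u)\,du$, we have

$$\Phi_t^{(k)}(r)=(1-\theta)^{2-k}\,\Sigma_\eta^{(k)}(x_\theta(r)),\qquad r>\theta,\quad k=0,1,2. \tag{1.6}$$

Given $J$, draw $\theta$ from a fixed positive Lipschitz density on $[\frac1{2M},1-\frac1{2M}]$. Independently, draw the $\eta_j$ i.i.d. from a fixed positive Lipschitz density on $[\frac1{2M},2M]$. Then condition on $a_t\in\mathcal F$. The posterior $\Pi(\cdot\mid X^{(n)})$ uses the exact likelihood (1.4) and does not involve $w$.

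# Chapter 2. Minimax and Posterior Contraction Rates

Throughout this chapter $\kappa=\min(2\beta+2,\beta+3)$.

## 2.1 Main results

**Theorem 1.** *For every $\beta>0$, as $n\to\infty$,*

$$\inf_{\hat g}\ \sup_{a_0\in\mathcal F(\beta,L)}E_0\|\hat g-g_0\|_1\asymp n^{-\beta/\kappa}.$$

**Theorem 2.** *For every $\beta>0$, as $n\to\infty$,*

$$\inf_{\hat\theta}\ \sup_{a_0\in\mathcal F(\beta,L)}E_0|\hat\theta-\theta_0|\asymp n^{-(\beta+1)/(\beta+2)}.$$

Both lower bounds remain valid if all bids are observed, so losing bids cannot improve the rates.

**Theorem 3.** *Suppose that $e^{-c_1j\log j}\le\Pi(J=j)\le e^{-c_2j\log j}$ for some $c_1,c_2>0$ and all large $j$. For every $0<\beta\le q$ and $L\ge2$ there is $C$ such that*

$$\sup_{a_0\in\mathcal F(\beta,L)}E_0\,\Pi\big(\|g-g_0\|_1>Cn^{-\beta/\kappa}\log n\mid X^{(n)}\big)\to0 .$$

## 2.2 Hellinger distance and approximation

The first lemma bounds the Hellinger distance by a boundary term and an interior term. These produce the two exponents in $\kappa$.

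**Lemma 1.** *Let $a,\tilde a\in\mathcal F$ satisfy $\|A-\tilde A\|_\infty\le\delta_1\le\delta_2$, and $|a-\tilde a|\le\delta_2$ on $[\theta\vee\tilde\theta,1]$.*

*(i) We have $\rho(r)\asymp(r-\theta)_+$ and $r-c(r,z)\asymp z$. Also $p\asymp1$ on $\{0\le z\le\rho(r)\}$.*

*(ii) On the common support, $|\log(p/\tilde p)|\lesssim\delta_2\wedge(\delta_1/z)$ for $z>0$, and $|\log(p/\tilde p)|\lesssim\delta_1$ for $z=0$.*

*(iii) If $0<z/2\le z'\le z\le\rho(r)$, then $|\log(p(r,z)/p(r,z'))|\lesssim(z-z')/z$.*

*(iv) If $\Phi=\tilde\Phi$ outside a closed interval $I\subset[0,1]$, then*

$$\|\rho-\tilde\rho\|_1\lesssim d_H^2(P,\tilde P)\lesssim\|\rho-\tilde\rho\|_1+|I|\,\delta_1\delta_2 .$$

The second lemma passes from the Hellinger distance back to the parameter.

**Lemma 2.** *Let $a_0\in\mathcal F(\beta,L)$, $a\in\mathcal F$, $q\ge\beta$ and $h\le1$. Suppose $[\theta,1]$ is divided into intervals of length $\asymp h$, on each of which $a$ is within $O(h^\beta)$ of a polynomial of degree less than $q$. Put $\Delta=\|\Phi-\Phi_0\|_1$ and $d=d_H(P,P_0)$. Then $\Delta\lesssim d^2$, and the following hold.*

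*(i) $\|a-a_0\|_1\lesssim h^{-2}\Delta+h^\beta$ and $|\theta-\theta_0|\lesssim h^{-2}\Delta+h^{\beta+1}$. For $k=1,2$,*

$$\sup_{[\theta,1]}|\Phi^{(k)}-\bar\Phi_0^{(k)}|\lesssim h^{-k-1}\Delta+h^{\beta+2-k}.$$

*(ii) If $\beta\le1$, then $\|a-a_0\|_1\lesssim h^{-1/2}d+h^\beta$.*

For an interval $I$ of length $h$ and a fixed degree $k$, let $\hat Q_I$ minimise $\int_IQ$ among polynomials of degree at most $k$ that satisfy $Q(R_i)\ge Z_i$ whenever $R_i\in I$. Put $\hat Q_I=0$ if there is no minimiser.

**Lemma 3.** *Let $a\in\mathcal F$, and suppose $|\rho-Q|\le\epsilon$ on $I$ for a polynomial $Q$ of degree at most $k$. Then, for $0<s\le\inf_I\rho$,*

$$P\Big(\sup_I|\hat Q_I-Q|>C(\epsilon+s)\Big)\le Ce^{-nhs/C}.$$

Finally, we need splines whose support contains the true one. Define $\Sigma_0$ by $\Phi_0(r)=(1-\theta_0)^2\Sigma_0(x_{\theta_0}(r))$.

**Lemma 4.** *Let $a_0\in\mathcal F(\beta,L)$ with $\beta\le q$. For large $J$ there is $t_*=(\theta_0,\eta_*)$ with $M^{-1}-o(1)\le\eta_{*j}\le M+o(1)$ such that $\Sigma_*:=\Sigma_{\eta_*}\ge\Sigma_0$ and*

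$$\|\Sigma_*^{(k)}-\Sigma_0^{(k)}\|_\infty\lesssim J^{k-\beta-2}\quad(0\le k<\beta+2),\qquad d_H^2(P_*,P_0)\lesssim J^{-\beta-2}\log J+J^{-2\beta-1}.$$

The subscript $*$ always refers to this point.

## 2.3 Proofs

Besides Assouad's lemma and the two-point bound [19, Chapter 2], we use three published results.

**(A)** [1] Suppose a model is covered by $e^{n\epsilon^2}$ Hellinger balls of radius $\epsilon$, with $n\epsilon^2\ge1$. Then some estimator with values in the model has $E\,d_H^2(\hat P,P)\lesssim\epsilon^2$ uniformly.

**(B)** [6], [7, Chapter 8] Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Suppose the set where $P_0\log(p_0/p)$ and $P_0\log^2(p_0/p)$ are at most $\epsilon_n^2$ has prior mass at least $e^{-Cn\epsilon_n^2}$. Suppose also that $\Pi(\mathcal P_n^c)\le e^{-(C+4)n\epsilon_n^2}$ and $\log N(\epsilon_n,\mathcal P_n,d_H)\lesssim n\epsilon_n^2$. Then the posterior concentrates on $\mathcal P_n\cap\{d_H\le C'\epsilon_n\}$, uniformly over truths satisfying these conditions. When $p_0/p$ is bounded, both moments are $O(d_H^2)$ [7, Appendix B].

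**(C)** [18, Chapters 4 and 6] If $f\in C^s[0,1]$, then some spline $S$ of a given order at least $s$, with uniform mesh $h$, satisfies $\|(f-S)^{(k)}\|_\infty\lesssim h^{s-k}\|f\|_{C^s}$ for $0\le k<s$. Each B-spline coefficient of a spline is bounded by a constant times the supremum norm of the spline on the support of that B-spline.

### 2.3.1 Auxiliary results

*Proof of Lemma 1.* By (1.3), $y\asymp(r-c)^2$. By (1.2), $r-c-y=b-c\asymp r-c$. With (1.4) this gives (i). It also gives $-\partial_cy\asymp r-c$, so

$$y(c',r)-y(c,r)\asymp(c-c')(r-c'),\qquad\theta\le c'\le c<r. \tag{2.1}$$

For (ii), the case $z=0$ is immediate. For $z>0$, assume by symmetry that $\tilde c:=\tilde c(r,z)\le c$, so that $c\ge\theta\vee\tilde\theta$. The two expressions in (1.3) give

$$|y(c,r)-\tilde y(c,r)|\lesssim\delta_2z^2\wedge\delta_1z .$$

Since $y(c,r)=\tilde y(\tilde c,r)$, relation (2.1) for $\tilde y$ yields $c-\tilde c\lesssim\delta_2z\wedge\delta_1$. By (1.4), $|\log(p/\tilde p)|\lesssim\delta_1+(c-\tilde c)/z$, which proves (ii). For (iii), (2.1) gives $|c(r,z)-c(r,z')|\lesssim z-z'$, and we use (1.4) again.

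For (iv), the symmetric difference of the supports contributes $\asymp\|\rho-\tilde\rho\|_1$, by (i). The atom at zero contributes $O(|I|\delta_1^2)$. If neither $r$ nor $c=c(r,z)>\theta$ belongs to $I$, the last expression in (1.3) shows that $\tilde c=c$, and hence $\tilde p=p$. Since $|\partial z/\partial c|\asymp1$, the remaining contribution is at most a constant times

$$\iint_{c<r}\mathbb 1(r\in I\text{ or }c\in I)\Big(\delta_2\wedge\frac{\delta_1}{r-c}\Big)^2dc\,dr\le4|I|\,\delta_1\delta_2 .\qquad\square$$

We record a consequence. The difference $|\rho-\tilde\rho|$ is bounded by both $|\Phi-\tilde\Phi|^{1/2}$ and $|\Phi-\tilde\Phi|/(\rho+\tilde\rho)$. So if $\|\Phi-\tilde\Phi\|_\infty\lesssim h^{\beta+2}$, $\delta_1\asymp h^{\beta+1}$ and $\delta_2\asymp h^\beta$ with $h$ small, then (i) and (iv) give

$$d_H^2(P,\tilde P)\lesssim h^{\beta+2}\log(1/h)+h^{2\beta+1}. \tag{2.2}$$

*Proof of Lemma 2.* By Lemma 1, $\Delta\lesssim\|\rho-\rho_0\|_1\lesssim d^2$. Integrating only between $\theta$ and $\theta_0$ gives $|\theta-\theta_0|^3\lesssim\Delta$ and $|\theta-\theta_0|\lesssim d$. Therefore $f=\Phi-\bar\Phi_0$ satisfies $\int_\theta^1|f|\lesssim\Delta$. By Taylor's theorem, $f''=u+O(h^\beta)$ on $[\theta,1]$, where $u$ is a polynomial of degree less than $q$ on each interval $I$ of the partition.

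(i) Integrate twice on $I$ and use the equivalence of norms on polynomials of bounded degree. This gives

$$\sup_I|f^{(k)}|\lesssim h^{-k-1}\int_I|f|+h^{\beta+2-k},\qquad k=1,2. \tag{2.3}$$

The uniform bounds follow. So does the bound for $\theta$, because $|f'(\theta)|\ge|\theta-\theta_0|/M$. For the $L^1$ bound, take $k=2$, multiply by $|I|$ and sum over $I$, then add $O(|\theta-\theta_0|)$.

(ii) Let $z=\epsilon h$, with $\epsilon\le1$ to be chosen. Implied constants below do not depend on $\epsilon$. Take $r\ge\theta\vee\theta_0+C_1z$, with $C_1$ so large that under both parameters $z\le\rho(r)$ and $c=c(r,z)\ge r-C_1z$. Set

$$\pi(r)=P(0<Z\le z\mid R=r)=T(A(r))-T(A(c))\asymp z .$$

We can write $\pi=T'(v)\,a_1(r-c)$ and $z^2=a_2(r-c)^2/(2(1-A(c)))$, where $v\in[A(c),A(r)]$ and $a_1,a_2$ are weighted averages of $a$ on $[c,r]$. Let $\operatorname{osc}_r$ denote oscillation on $[r-C_1z,r]$. Then

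$$\pi(r)^2/z^2=2(1-A(r))\,T'(A(r))^2\,a(r)+O(\operatorname{osc}_ra+z).$$

Subtract the same identity for $a_0$. Since $\beta\le1$,

$$|u(r)|\lesssim|\pi^2-\pi_0^2|(r)/z^2+|A-A_0|(r)+\operatorname{osc}_ru+h^\beta .$$

We integrate over $r$. The first term gives $O(d/\sqrt z)$, because $\int(\sqrt\pi-\sqrt{\pi_0})^2\lesssim d^2$. The second gives $O(d)$, by the formula for $p(r,0)$. The third is at most $C_1z$ times the total variation of $u$, and this variation is $O(h^{-1}\int|u|)$. The omitted values of $r$ have measure $O(d+h)$. Thus

$$\int|u|\lesssim d/\sqrt{\epsilon h}+h^\beta+\epsilon\int|u| .$$

A small fixed $\epsilon$ absorbs the last term. Finally $\|a-a_0\|_1\lesssim\int|u|+h^\beta+d$. $\square$

*Proof of Lemma 3.* Divide $I$ into $N$ equal parts. By Lemma 1(i), outside an event of probability at most $Ne^{-nhs/(CN)}$, each part contains an $R_i$ with $Z_i\ge\rho(R_i)-s$.

The polynomial $Q+\epsilon$ is feasible. Let $Q+\epsilon+V$ be any feasible polynomial with $\int_IV\le0$, and write $\|V\|=\sup_I|V|$. Then $V\ge-s-2\epsilon$ at one point of each part. By Markov's inequality for polynomials, $V\ge-s-2\epsilon-2k^2\|V\|/N$ throughout $I$. Hence

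$$\|V\|\lesssim h^{-1}\int_I|V|\le2h^{-1}\int_IV_-\le2\big(s+2\epsilon+2k^2\|V\|/N\big).$$

For a large fixed $N$ this gives $\|V\|\lesssim s+\epsilon$. In particular a minimiser exists, and it satisfies the bound. $\square$

*Proof of Lemma 4.* Let $h\asymp1/J$ be the mesh. Apply (C) to $\Sigma_0\in C^{\beta+2}$ with splines of order $q+2$, whose B-splines we call $N_1,N_2,\dots$. Adding multiples of $N_1$ and $N_2$ with coefficients $O(h^{\beta+2})$, we obtain a spline $S$ with the same error bounds and $S(0)=S'(0)=0$. Consequently

$$|S-\Sigma_0|\lesssim h^{\beta+2}(1\wedge x^2/h^2).$$

The spline $\zeta=1-N_1-N_2=\sum_{j\ge3}N_j$ is a fixed function of $x/h$, and $\zeta\asymp1\wedge x^2/h^2$. Put $\Sigma_*=S+Ch^{\beta+2}\zeta$ with $C$ large. Then $\Sigma_*\ge\Sigma_0$, the derivative bounds hold, and $\Sigma_*=\Sigma_{\eta_*}$ for some $\eta_*$.

For $x_j$ in the support of $B_j$, the coefficient bound in (C), applied to $\Sigma_*''-\Sigma_0''(x_j)$, gives $\eta_{*j}-\Sigma_0''(x_j)\to0$ uniformly. The Hellinger bound is (2.2). $\square$

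### 2.3.2 Minimax rates

*Proof of Theorem 1.* Put $h=n^{-1/\kappa}$.

*Upper bound.* The functions $\bar\Phi$ are bounded in $C^{\beta+2}$. By the entropy bound for Hölder balls [7, Appendix C], the class splits into $e^{O(1/h)}$ cells on which $\theta$ and $\bar\Phi$ vary by at most $h^{\beta+2}$. By the argument for (2.3), any two members of a cell satisfy the hypotheses of (2.2). Every member of the class satisfies the hypothesis of Lemma 2.

If $\beta<1$, the cells have squared Hellinger diameter $O(h^{2\beta+1})$, and $nh^{2\beta+1}=1/h$. By (A), Lemma 2(ii) and (1.5), some estimator has risk $O(h^\beta)$.

If $\beta\ge1$, we remove the logarithm in (2.2) by thinning. Keep each observation with probability $Z_i$, and otherwise replace it by a fixed symbol. The resulting law $P^\circ$ has conditional density $zp(r,z)$ on $z>0$. The symbol has probability bounded away from zero, so its contribution to $d_H^2$ is at most a constant times that of the rest. The symmetric difference of the supports now contributes $\asymp\|\rho^2-\tilde\rho^2\|_1$. Therefore

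$$\|\Phi-\tilde\Phi\|_1\lesssim d_H^2(P^\circ,\tilde P^\circ)\lesssim\|\Phi-\tilde\Phi\|_1+\delta_1\delta_2 .$$

On a cell the right side is $O(h^{\beta+2})$, and $nh^{\beta+2}=1/h$. By (A) and Lemma 2(i), some estimator has risk $O(h^\beta)$. Averaging it over the thinning does not increase the risk.

*Lower bound.* Start from $\theta=1/2$ and $\bar a=1$. Choose $\asymp1/h$ disjoint intervals $(r_j,r_j+h)$ in $[0.6,0.9]$, and a nonzero $\chi\in C_c^\infty(0,1)$. Add to $\Phi$ any subset of the functions $\epsilon h^{\beta+2}\chi((r-r_j)/h)$. For small $\epsilon$, all the resulting parameters belong to $\mathcal F(\beta,L)$.

Two of them that differ in one interval are at $L^1$ distance $\asymp\epsilon h^{\beta+1}$. By Lemma 1(iv),

$$d_H^2\lesssim\epsilon h^{\beta+3}+\epsilon^2h^{2\beta+2}\lesssim\epsilon/n .$$

For a small fixed $\epsilon$, Assouad's lemma gives risk $\gtrsim h^\beta$ for $a$. The same holds for $g$, by (1.5) and projection onto the finite set of hypotheses.

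Suppose now that all bids are observed. Given $R$ they are independent, and each has law (1.4) with $T_1$ in place of $T$. Lemma 1 holds for this law with the same proof. The bound on $d_H^2$ therefore changes only by a constant. $\square$

*Proof of Theorem 2.* Put $h=n^{-1/(\beta+2)}$.

*Upper bound.* For $r\ge\theta_0$,

$$\rho_0(r)=(r-\theta_0)\Big(\int_0^1(1-v)\,a_0(\theta_0+v(r-\theta_0))\,dv\Big)^{1/2}.$$

The second factor is bounded in $C^\beta$ and bounded below. So there is a polynomial $Q$ of degree at most $k=\lceil\beta\rceil$ with $Q(\theta_0)=0$ and $|\rho_0-Q|\lesssim h^{\beta+1}$ on $[\theta_0,\theta_0+4h]$. For large $n$ it has $Q'\gtrsim1$ within $4h$ of $\theta_0$.

Let $\tilde\theta=\min\{R_i:Z_i>0\}$, and let $u$ be the smallest multiple of $h$ with $u\ge\tilde\theta+h$. Put $I=[u,u+h]$. Let $\hat\theta$ minimise $|\hat Q_I|$ over $[u-3h,u]\cap[0,1]$, with $\hat\theta=0$ if this is undefined.

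Outside an event of probability at most $e^{-nh^2/C}$ we have $\theta_0\le\tilde\theta\le\theta_0+h$. Then $u$ is one of at most three points in $[\theta_0+h,\theta_0+3h]$, and $\inf_I\rho_0\gtrsim h$. Moreover

$$|\hat\theta-\theta_0|\lesssim|Q(\hat\theta)|\le2\sup_{[u-3h,u]}|\hat Q_I-Q|\lesssim\sup_I|\hat Q_I-Q| .$$

Apply Lemma 3 to the three intervals and integrate the tail bound. The risk is $O(h^{\beta+1}+(nh)^{-1}+e^{-nh^2/C})=O(h^{\beta+1})$.

*Lower bound.* Let $x=r-1/2$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Compare

$$\Phi=\tfrac12x_+^2,\qquad\tilde\Phi=\tfrac12\big(x-\epsilon h^{\beta+1}\chi(x/h)\big)_+^2 .$$

For small $\epsilon$ both define members of $\mathcal F(\beta,L)$, and their endpoints differ by $\epsilon h^{\beta+1}$. Lemma 1(iv) applies with $|I|=h$, $\delta_1\asymp\epsilon h^{\beta+1}$ and $\delta_2\asymp\epsilon h^\beta$. It gives $d_H^2\lesssim\epsilon h^{\beta+2}=\epsilon/n$, also when all bids are observed. The two-point bound completes the proof. $\square$

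*Remark 1.* Variation in the reserve price is essential. Suppose $R\equiv1$. The pairs in both lower bounds then have the same support and the same atom. Their densities differ only on a set of length $O(h)$ where $z\gtrsim1$, so Lemma 1(ii) gives $d_H^2\lesssim\epsilon^2h^{2\beta+3}$. Taking $h=n^{-1/(2\beta+3)}$ proves the first row of the table in Section 1.1.

*Remark 2.* There is also an explicit local estimator. Near a fixed $c\in(\theta_0,1)$, the function $\rho_0$ is $C^{\beta+2}$, and $g_0(c)$ is a smooth function of $(\rho_0,\rho_0',\rho_0'')(c)$. Apply Lemma 3 on an interval around $c$ with $h=n^{-1/(\beta+3)}$ and $k=\lceil\beta\rceil+1$. Substituting the derivatives of $\hat Q_I$ estimates $g_0(c)$ with error $O_P(n^{-\beta/(\beta+3)})$. This takes one linear programme and uses only reserve prices near $c$.

### 2.3.3 Posterior contraction

We first record some properties of the parametrisation. For $\eta\in[\frac1{2M},2M]^J$,

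$$\frac{\Sigma_\eta(x)}{x^2}=\int_0^1(1-v)s_\eta(vx)\,dv\asymp1,\qquad\frac{\Sigma_\eta'(x)}{x}=\int_0^1s_\eta(vx)\,dv\asymp1. \tag{2.4}$$

Differentiating (1.6) gives, for $r>\theta$,

$$\partial_\theta\rho_t(r)=-\varphi_\eta(x_\theta(r)),\qquad\varphi_\eta=\sqrt{\Sigma_\eta}+\frac{(1-x)\Sigma_\eta'}{2\sqrt{\Sigma_\eta}}\asymp1 .$$

So $\rho_t$ decreases in $\theta$, and it increases in each $\eta_j$. The derivative $\partial_\theta A_t$ is bounded as well. Since $|\Sigma_{\eta-\eta'}(x)|\le x\|\Sigma'_{\eta-\eta'}\|_\infty$, we obtain

$$\|\rho_t-\rho_{t'}\|_\infty+\|A_t-A_{t'}\|_\infty\lesssim|\theta-\theta'|+\|\Sigma'_{\eta-\eta'}\|_\infty. \tag{2.5}$$

Lemma 1(iv), with $\delta_2\asymp1$, now gives $d_H^2(P_t,P_{t'})\lesssim|t-t'|_\infty$.

*Proof of Theorem 3.* Let $\bar J=\lceil n^{1/\kappa}\rceil$, and let $\epsilon_n^2$ be a large multiple of $\bar J\log n/n$. Take $t_*$ from Lemma 4 with $J=\bar J$, and consider the box

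$$\theta_0-1/n\le\theta\le\theta_0,\qquad 0\le\eta_j-\eta_{*j}\le1/n .$$

On it $\rho_t\ge\rho_*\ge\rho_0$, so $p_0/p_t$ is bounded. Also $d_H^2(P_t,P_0)\lesssim\bar J\log n/n$. The box has prior mass at least $e^{-C\bar J\log n}$.

For large $C'$, the sieve $\{J\le C'\bar J\}$ satisfies the condition of (B) on the remaining mass. Its entropy is $O(\bar J\log n)$, because $d_H^2\lesssim|t-t'|_\infty$. Hence the posterior concentrates on $J\le C'\bar J$ and $d_H^2\lesssim\bar J\log n/n$.

After subdividing knot intervals, Lemma 2 applies to these $a_t$ with $h=1/\bar J$ and $d^2\lesssim h^{\kappa-1}\log n$. Use part (i) if $\beta\ge1$ and part (ii) otherwise, and then (1.5). $\square$

# Chapter 3. Nonparametric BvM Theorem for a Sieve Prior

In the sieve theorem of [20], the coordinates that grow in number are regular. Here all $J+1$ coordinates are nonregular.

## 3.1 Setup and Notation

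Let $5<\beta\le q$. We use the prior of Section 1.3.3 with a deterministic $J=J_n$ such that

$$nJ^{-\beta-2}\log n\to0,\qquad J^7(\log n)^2/n\to0. \tag{3.1}$$

For example, $J=\lceil(n\log^2n)^{1/(\beta+2)}\rceil$ is admissible.

Write $u=(\vartheta,\xi)=t-t_*$, and let $\dot\rho(r)$ be the gradient of $\rho_t(r)$ at $t_*$. For $r>\theta_0$ and $x=x_{\theta_0}(r)$,

$$\dot\rho(r)^\top u=-\varphi_*(x)\,\vartheta+\frac{(1-\theta_0)\Sigma_\xi(x)}{2\sqrt{\Sigma_*(x)}}. \tag{3.2}$$

The jump of the joint density at the boundary is $\lambda(r)=w(r)p_*(r,\rho_*(r))\asymp1$. Put

$$\gamma=\int_{\theta_0}^1\lambda(r)\dot\rho(r)\,dr,\qquad\mu(du)=\exp(-n\gamma^\top u)\,du .$$

With $E_i=\rho_*(R_i)-Z_i$, define the random polyhedron and the exponential law on it:

$$\mathcal K=\{u:\ E_i+\dot\rho(R_i)^\top u\ge0\text{ whenever }Z_i>0\},\qquad\mathcal E_n=\frac{\mu(\cdot\cap\mathcal K)}{\mu(\mathcal K)} .$$

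In dimension one this is the shifted exponential law of [12, 20].

## 3.2 Main results

**Theorem 4.** *Let $5<\beta\le q$ and assume (3.1). Uniformly over $a_0\in\mathcal F(\beta,L)$, we have $0<\mu(\mathcal K)<\infty$ with probability tending to one, and*

$$\big\|\Pi(t-t_*\in\cdot\mid X^{(n)})-\mathcal E_n\big\|_{TV}\to0\quad\text{in }P_0\text{-probability}.$$

**Theorem 5.** *Under the assumptions of Theorem 4, fix $\varepsilon>0$ and $\alpha\in(0,1)$. Let $\psi_0=\theta$, $\psi_1=G(c)$ and $\psi_2=g(c)$. The following hold for $k=0,1,2$, uniformly over $a_0\in\mathcal F(\beta,L)$ and $c\in[\theta_0+\varepsilon,1-\varepsilon]$.*

*(i) The equal-tailed $(1-\alpha)$ credible interval for $\psi_k$ contains the true value with probability tending to $1-\alpha$.*

*(ii) Its length is $O_P(J^{k+1}/n)$.*

By (3.1), all three lengths are $o_P(n^{-4/7})$. With the example of $J$ above, the length for $\theta$ is within a logarithmic factor of the minimax rate in Theorem 2.

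We use two lemmas on exponential laws. The first adapts Borell's argument [2] to a measure not yet known to be finite.

**Lemma 5.** *Let $\nu$ be the restriction of $\mu$ to a convex set, and let $B$ be a symmetric convex body with $\nu(B)>0$. If $\nu(3B\setminus B)\le\epsilon\,\nu(B)$ with $0<\epsilon<1/4$, then $\nu(B^c)\le2\epsilon\,\nu(B)$.*

*Proof.* For $s\ge3$, the midpoint of a point of $sB\setminus3B$ and a point of $B$ lies in $sB\setminus B$. Since $\nu$ is log-concave, $\nu(sB\setminus3B)\,\nu(B)\le\nu(sB\setminus B)^2$. Thus $f(s)=\nu(sB\setminus3B)/\nu(B)$ satisfies $f\le(f+\epsilon)^2$, and so it never equals $\epsilon$. As $f$ is continuous and $f(3)=0$, it stays below $\epsilon$. $\square$

The second is a form of Pitman's identity [14]. Let $\Xi$ be a Poisson process on $(\theta_0,1]\times[0,\infty)$ with intensity $n\lambda(r)\,dr\,de$. Define $\mathcal K(\Xi)$ and $\mathcal E^\Xi$ as above, with the points of $\Xi$ in place of the $(R_i,E_i)$. Put $V(\Xi)=\mu(\mathcal K(\Xi))$. This is positive, because $\mathcal K(\Xi)\supset\{\vartheta\le0,\ \xi\ge0\}$.

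**Lemma 6.** *Condition on $V(\Xi)<\infty$, assumed to have positive probability, and draw $U\sim\mathcal E^\Xi$ given $\Xi$. Then $U$ and $-U$ have the same marginal law. For every $\ell\ne0$, the variable $\mathcal E^\Xi(\ell^\top u\le0)$ is uniform on $(0,1)$.*

*Proof.* Let $\Xi+u$ be the image of $\Xi$ under $(r,e)\mapsto(r,e+\dot\rho(r)^\top u)$. Then $\mathcal K(\Xi+u)=\mathcal K(\Xi)-u$ and $V(\Xi+u)=\exp(n\gamma^\top u)V(\Xi)$.

The events $u\in\mathcal K(\Xi)$ and $-u\in\mathcal K(\Xi)$ have probabilities $\exp(-n\int\lambda(\dot\rho^\top u)_-)$ and $\exp(-n\int\lambda(\dot\rho^\top u)_+)$. The process $\Xi$ given the first event, and the process $\Xi-u$ given the second, are both Poisson with intensity $n\lambda$ on $\{e\ge(\dot\rho^\top u)_-\}$. Hence, for $F\ge0$ and with $1/\infty=0$,

$$\exp(-n\gamma^\top u)\,E\,\frac{F(\Xi+u,-u)\,\mathbb 1(u\in\mathcal K(\Xi))}{V(\Xi)}=\exp(n\gamma^\top u)\,E\,\frac{F(\Xi,-u)\,\mathbb 1(-u\in\mathcal K(\Xi))}{V(\Xi)} .$$

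Integrating over $u$ shows that $(\Xi+U,-U)$ has the law of $(\Xi,U)$. This gives the symmetry.

Let $H_\Xi$ be the distribution function of $\ell^\top u$ under $\mathcal E^\Xi$, which is continuous. Then $H_\Xi(0)$ has the law of $H_{\Xi+U}(0)=H_\Xi(\ell^\top U)$, which is uniform. $\square$

## 3.3 Proofs

Let $h\asymp1/J$ be the mesh. For a large constant $C_0$, put

$$\delta_1=C_0J^3\log n/n,\qquad\delta_2=J\delta_1,\qquad\omega=\delta_1\delta_2 .$$

By (3.1), $n\omega\to0$, $\delta_1^2\log n\lesssim\omega$ and $J^{-\beta-2}=o(1/n)$. Define the symmetric convex body

$$\mathcal B=\{(\vartheta,\xi):\ |\vartheta|\le\delta_1,\ \|\Sigma_\xi'\|_\infty\le\delta_1,\ |\xi|_\infty\le\delta_2\}.$$

By Lemma 4, the first four derivatives of $\Sigma_*$ are bounded. All estimates below are uniform in the truth.

### 3.3.1 Proof of Theorem 4

*Step 1: localisation.* The prior mass and entropy bounds in the proof of Theorem 3 apply with the present $J$. So the posterior concentrates on $d_H^2(P_t,P_0)\lesssim J\log n/n$. On this set, Lemma 2(i) gives $|\theta-\theta_0|\lesssim J^3\log n/n$.

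Since $\bar\Phi_0'$ and $\bar\Phi_0''$ are Lipschitz, Lemma 2(i), (1.6) and Lemma 4 also give $\|\Sigma_\xi^{(k)}\|_\infty\lesssim J^{k+2}\log n/n$ for $k=1,2$. By (C), $|\xi|_\infty\lesssim\|\Sigma_\xi''\|_\infty$. Thus $\Pi(u\in\mathcal B\mid X^{(n)})\to1$ for large $C_0$.

Lemma 4 and (3.1) give $n\,d_H^2(P_*,P_0)\to0$. We may therefore assume from now on that the sample comes from $P_*$.

*Step 2: linearisation of the boundary.* Let $u\in7\mathcal B$ and $t=t_*+u$. For large $n$, $t$ lies in the support of the prior. The ratio of the prior densities at $t$ and $t_*$ is $\exp(O(J\delta_2))=1+o(1)$. By (2.5) and the boundedness of $\Sigma_*'''$, Lemma 1 applies to $a_t$ and $a_*$ with constant multiples of $\delta_1$ and $\delta_2$. We claim that

$$|\rho_t(r)-\rho_*(r)-\dot\rho(r)^\top u|\le C_2\,\omega,\qquad r>\theta\vee\theta_0. \tag{3.3}$$

First change $\eta$, keeping $\theta_0$. The remainder in the expansion of the square root is $O(\Sigma_\xi^2/x^3)$. This is $O(\omega)$, because $|\Sigma_\xi|\lesssim\delta_1x\wedge\delta_2x^2$. Then change $\theta$. By (2.4), $\|\varphi_\eta-\varphi_*\|_\infty\lesssim\delta_2$, and $\varphi_*$ has a bounded Lipschitz constant. The second remainder is therefore $O(\delta_1(\delta_2+\delta_1))$. This proves (3.3).

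*Step 3: the likelihood ratio.* Choose $K\asymp\delta_1$ so that $|\rho_t-\rho_*|\le K$ and $|\dot\rho^\top u|\le K$ for all $u\in7\mathcal B$. Let

$$D=\{z=0\}\cup\{0<z\le\rho_*(r)-K\}.$$

This set lies in the support of every such $P_t$. We call the rest of the support of $P_*$ the strip.

Suppose $\rho_*(r)\ge3K$ and $\rho_*(r)-K\le z\le\rho_t(r)$. Compare both densities with their values at height $\rho_*(r)-K$. Parts (ii) and (iii) of Lemma 1 give

$$|w(r)p_t(r,z)-\lambda(r)|\lesssim\delta_2+K/\rho_*(r). \tag{3.4}$$

Over this region the right side has integral $O(K\delta_2+K^2\log n)=O(\omega)$. The points of either support with $z>0$ and $\rho_*(r)<3K$ have area $O(K^2)$. With (3.3), it follows that $P_t(D^c)=K\int\lambda+\gamma^\top u+O(\omega)$. Since $P_*(D)=1-O(K)$ and $\gamma^\top u=O(K)$,

$$\log\frac{P_t(D)}{P_*(D)}=-\gamma^\top u+O(\omega).$$

Let $\mathcal G$ be generated by the indices and values of the observations in the strip, and let $N$ be their number. Then $EN\lesssim nK$, so $N\delta_2=o_P(1)$. Put

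$$\mathcal K'=\{u\in7\mathcal B:\ Z_i\le\rho_t(R_i)\text{ for all }i\}.$$

This set is $\mathcal G$-measurable and has positive volume. On $\mathcal K'$, the strip contributes a factor $\exp(O(N\delta_2))$ to the likelihood ratio, by Lemma 1(ii). Hence, uniformly on $7\mathcal B$,

$$\prod_{i=1}^n\frac{p_t}{p_*}(R_i,Z_i)=\mathbb 1_{\mathcal K'}(u)\,\exp(-n\gamma^\top u+o_P(1))\,\Lambda(u),$$

where $\Lambda(u)$ is the likelihood ratio of $P_t(\cdot\mid D)$ to $P_*(\cdot\mid D)$ at the other $n-N$ observations.

Given $\mathcal G$, those observations are i.i.d. from $P_*(\cdot\mid D)$. By Lemma 1(ii), the $\chi^2$-divergence between the two conditional laws is $O(\omega)$. Therefore

$$E[(\Lambda(u)-1)^2\mid\mathcal G]\le(1+C\omega)^n-1\to0 .$$

By Fubini's theorem, $\int_{\mathcal K'}|\Lambda-1|\,d\mu=o_P(1)\mu(\mathcal K')$. Together with Step 1, this shows that the posterior is within $o_P(1)$ in total variation of $\mu(\cdot\cap\mathcal K')/\mu(\mathcal K')$. It also shows that

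$$\mu(\mathcal K'\setminus\mathcal B)=o_P(1)\,\mu(\mathcal K'\cap\mathcal B). \tag{3.5}$$

*Step 4: the polyhedron.* With probability $1-O(nK^2)$, every observation with $Z_i>0$ has $\rho_*(R_i)\ge3K$, so (3.3) applies to it. Let $v=(C\omega,0)$, with $C$ so large that $\dot\rho^\top v\le-C_2\omega$. Then

$$\mathcal K-v\subset\mathcal K\subset\mathcal K+v,\qquad(\mathcal K-v)\cap7\mathcal B\subset\mathcal K'\subset\mathcal K+v. \tag{3.6}$$

For large $n$ we have $v\in\mathcal B$, and translation by $\pm v$ multiplies $\mu$ by $1+o(1)$. Translation by $-v$ maps $\mathcal K'\cap\mathcal B$ into $\mathcal K\cap2\mathcal B$. It also maps $\mathcal K\cap(6\mathcal B\setminus2\mathcal B)$ into $\mathcal K'\setminus\mathcal B$. So (3.5) gives

$$\mu(\mathcal K\cap(6\mathcal B\setminus2\mathcal B))=o_P(1)\,\mu(\mathcal K\cap2\mathcal B). \tag{3.7}$$

By Lemma 5, $\mu(\mathcal K)$ is finite with probability tending to one, and $\mathcal E_n(2\mathcal B)\to1$. Finally, by (3.6),

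$$\mu(\mathcal K\triangle\mathcal K')\le\mu(\mathcal K+v)-\mu(\mathcal K-v)+\mu(\mathcal K\setminus7\mathcal B)=o_P(1)\,\mu(\mathcal K).\qquad\square$$

### 3.3.2 Proof of Theorem 5

*Step 1: Poisson approximation.* The points $(R_i,E_i)$ from the strip form a binomial process. It is within $O(nK^2)$ in total variation of the Poisson process with the same mean measure. By (3.4), that measure is within $O(n\omega)$ in $L^1$ of $n\lambda(r)\mathbb 1(e<K)$.

We can therefore couple the sample and $\Xi$ so that their points with $e<K$ agree with probability tending to one. The other points impose no constraint on $7\mathcal B$. On this event $\mathcal K$ and $\mathcal K(\Xi)$ agree on $7\mathcal B$. By (3.7), Lemma 5 and Theorem 4, $V(\Xi)<\infty$ with probability tending to one, $\mathcal E^\Xi(2\mathcal B)\to1$, and the posterior is within $o_P(1)$ of $\mathcal E^\Xi$.

*Step 2: expansion of the functionals.* Let $x=x_{\theta_0}(c)$ and $u\in2\mathcal B$. For $k=1,2$ we have $\|\Sigma_\xi^{(k+1)}\|_\infty\lesssim J^{k-1}\delta_2$. Expanding (1.6) in $\theta$ gives

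$$\Phi_t^{(k)}(c)-\Phi_*^{(k)}(c)=(1-\theta_0)^{2-k}\Sigma_\xi^{(k)}(x)+b_k\vartheta+O(J^{k-1}\omega),$$

with $b_k$ bounded. By Lemma 4, $\Phi_*^{(k)}(c)-\Phi_0^{(k)}(c)=o(J^k/n)$. Passing to $G=T_1(\Phi')$ and $g=T_1'(\Phi')\Phi''$ adds second-order terms of size $O(\omega)$. Thus

$$\psi_k(a_t)-\psi_k(a_0)=\ell_k^\top u+o(J^k/n),\qquad k=0,1,2. \tag{3.8}$$

Here $\ell_0^\top u=\vartheta$. For $k=1,2$, the form $\ell_k^\top u$ is a combination of $\vartheta,\Sigma_\xi'(x),\dots,\Sigma_\xi^{(k)}(x)$ with bounded coefficients, the last of which is $\asymp1$.

*Step 3: coverage.* There are vectors $v_k$ with $\sup|\dot\rho^\top v_k|\lesssim1$ and $\ell_k^\top v_k\asymp J^k$. For $k=0$ take $(1,0)$. For $k=1,2$, expand $((\cdot-x)/h)^k$ in B-splines of order $q+2$, and keep only those active on a knot interval containing $x$. By (C) the result is bounded, and it is supported within $O(h)$ of $x$. It therefore equals some $\Sigma_\xi$, and we take $v_k=(0,\xi)$.

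Let $\epsilon_n\to0$. Both $\mathcal K(\Xi)$ and $\mathcal K(\Xi)\pm\epsilon_nv_k/n$ lie between $\mathcal K(\Xi)-v'$ and $\mathcal K(\Xi)+v'$, where $v'=(C\epsilon_n/n,0)$. As in Step 4 of the previous proof, translation by $\pm\epsilon_nv_k/n$ changes $\mathcal E^\Xi$ by $o(1)$ in total variation. Hence every interval of length $o(J^k/n)$ has probability $o(1)$ under the law of $\ell_k^\top u$.

By (3.8), the posterior probabilities of $\{\psi_k\le\psi_k(a_0)\}$ and $\{\psi_k<\psi_k(a_0)\}$ both equal $\mathcal E^\Xi(\ell_k^\top u\le0)+o_P(1)$. By Lemma 6 they are asymptotically uniform on $(0,1)$. This proves (i).

*Step 4: length.* Let $U=(\vartheta,\xi)$ be as in Lemma 6, and let $I\subset(\theta_0,1]$ be a closed interval of length $\asymp h$. Except with probability $O(e^{-nhs/C})$, the process $\Xi$ has a point in $I\times[0,s]$, and then $\max_I\dot\rho^\top U\ge-s$. Since $U$ and $-U$ have the same law, $\min_I\dot\rho^\top U\le s$ holds with the same probability bound. By continuity,

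$$\min_I|\dot\rho^\top U|=O_P(J/n).$$

Apply this to separated subintervals of any given knot interval. We obtain $q+2$ points, at mutual distances $\gtrsim h$, at which $\dot\rho^\top U=O_P(J/n)$.

On the first knot interval, multiply (3.2) by $2\sqrt{\Sigma_*(x)}/x\asymp1$. By (2.4) the result is $Q(x)+O(h|\vartheta|)$, where

$$Q(x)=-\Sigma_*''(0)\,\vartheta+(1-\theta_0)\Sigma_\xi(x)/x .$$

This is a polynomial of degree at most $q$, and $|Q(0)|\asymp|\vartheta|$. Lagrange interpolation gives $|\vartheta|\le O_P(J/n)+Ch|\vartheta|$. Hence $\vartheta=O_P(J/n)$.

By (3.2), the polynomial $\Sigma_\xi$ is then $O_P(J/n)$ at $q+2$ separated points of the knot interval containing $x_{\theta_0}(c)$. Interpolating again gives $\Sigma_\xi^{(k)}=O_P(J^{k+1}/n)$ on that interval. So $\ell_k^\top U=O_P(J^{k+1}/n)$, and (ii) follows from (3.8) and Step 1. $\square$

# Chapter 4. Conclusion and Future Work

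## 4.1 Conclusion

When the reserve price varies, the support of the bids carries nonregular information about the whole cost distribution over the range of reserve prices. We have found the minimax rates for the cost density and the lowest cost at every smoothness level. For $\beta>5$, a spline posterior gives the kind of interval sought in [20]: a credible interval for the lowest cost with $G$ unknown. Its coverage is asymptotically exact and its length is nearly minimax.

These conclusions require exact equilibrium bidding and continuous variation in the reserve price, independent of costs. As with the parametric $n^{-1}$ rates, they use a sharp boundary. We make no claim for bids observed with noise or for unobserved differences between auctions.

## 4.2 Future Work

The condition $\beta>5$ comes from the localisation in Section 3.3.1, and we do not know whether it is necessary. Theorems 4 and 5 use a deterministic dimension, so coverage under the adaptive prior of Theorem 3 remains open. It would also be useful to know how fast the number of distinct reserve prices must grow for the rates of Chapter 2 to hold.
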